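# The Bernstein–von Mises theorem on the boundary at infinitely refined resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of the posterior distribution in a Poisson inverse problem when the true image is zero on a region and the number of pixels $p$ grows with the exposure $T$. The result allows $p=o(T)$, beyond which the posterior need not be consistent. The truncated Gaussian limit known for fixed $p$ disappears. Pixels in the zero region become independent Gamma variables on the scale $\sqrt{p/T}$, with rates given by a variational problem. Smooth linear functionals are Gaussian on the scale $1/\sqrt T$, but their information contains an additional boundary term, and their centre is displaced by order $\sqrt p$ standard deviations. Generically, the coverage of credible intervals tends to zero. We also show that root-$T$ concentration fails for every prior on nonnegative images that is insensitive to small shifts, and give conditions under which relaxing the constraint restores coverage. The results apply to emission tomography with collimator blur.

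## 1. Introduction

The Bernstein–von Mises (BvM) theorem is the usual reason for reading a credible interval as a confidence interval. In a regular model it approximates the posterior by a Gaussian distribution with an efficient centre and variance [van der Vaart (1998)]. Versions exist for growing dimension $p$, typically when $p^2$ is small compared with the sample size [Katsevich (2025)], for functionals in nonparametric models [Castillo and Rousseau (2015), Rosa (2026)], and for X-ray transforms in Gaussian noise [Monard, Nickl and Paternain (2019)]. None of these involves an active inequality constraint.

An image of tracer concentration, however, is nonnegative and is often zero over whole regions. Bochkina and Green (2014) obtained the limit of the posterior at such a boundary point for fixed $p$. Boundary coordinates in which the expected score is nonzero have Gamma limits. Those in which it vanishes have a truncated Gaussian limit, possibly tilted by the prior, at the parametric rate. Their paper ends by asking how the posterior behaves, and how the prior should be chosen, when the resolution is refined without limit and the image belongs to a smoothness class.

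To our knowledge, no limit law is available for this problem. Wang, Chen and Chewi (2026) prove concentration and Poincaré inequalities in growing dimension, but exclude boundary coordinates with vanishing score. Zhou et al. (2024) show that truncated Gaussian priors move mass away from a corner and can bias the posterior, and Donoho et al. (1992) study point estimation of nearly black objects. Gamboa and Gassiat (1997) relate product priors on fine grids to entropy criteria. Sibisi and Skilling (1997) argue that priors should be consistent under subdivision of the pixels.

We determine the limit when a positive fraction of the pixels are boundary coordinates with vanishing score. This is the situation whenever every detector has a positive mean count. Our priors include the log cosh prior used by Bochkina and Green. We allow $p=o(T)$, and make no assumption on the conditioning of the discretised problem. The limit differs from the finite-dimensional one in its rate, its centre, its covariance and its marginal distributions.

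Section 2 describes the tomography problem and Section 3 the general model. Section 4 contains the main theorem and its consequences for coverage. Section 5 concerns the choice of prior, and Section 6 returns to tomography. Section 7 discusses what remains open. The proofs are in the Appendix.

## 2. Motivating example

### 2.1. Emission tomography with collimator blur

Let $\theta\ge0$ be the concentration of tracer on a planar region $X$. Each detected photon is recorded as a camera direction $\omega\in S^1$ and a position $t\in\mathbb R$. After exposure $T$, the records form a Poisson process with intensity

$$T\int_X q(t-x\cdot\omega)\,\theta(x)\,dx,\qquad q(t)=(1+|t|/\tau)e^{-|t|/\tau}. \tag{1}$$

This is the Radon transform of $\theta$, blurred by a point spread function of fixed width $\tau>0$.

### 2.2. Prior distribution

The image is reconstructed on $p$ pixels with values $\theta_j\ge0$. Green (1990) and Bochkina and Green (2014) use a prior density proportional to $\exp\{-\sum_{j\sim l}\rho(\theta_j-\theta_l)\}$. The sum is over neighbouring pixels, and $\rho(t)$ is a fixed multiple of $\log\cosh(t/\zeta)$.

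### 2.3. The effect of refinement

The following heuristic suggests the right scale. Suppose the true image vanishes on $n\asymp p$ pixels. The volume of configurations giving them total mass about $m$ grows like $m^n$, while the log-likelihood falls by order $Tm^2$. These effects balance at $m\asymp\sqrt{p/T}$, which is much larger than $1/\sqrt T$ however slowly $p$ grows.

## 3. Model formulation

### 3.1. Likelihood

Let $X\subset\mathbb R^2$ be compact and convex, with unit area, and let $(\mathcal Y,\mu)$ be a finite measure space. We observe a Poisson process $N$ on $\mathcal Y$ with intensity $T\lambda_{\theta^\star}\,d\mu$, where

$$\lambda_\theta=K\theta+b,\qquad K\theta(y)=\int_Xk(x,y)\theta(x)\,dx .$$

The kernel $k\ge0$ and the bounded background $b\ge0$ are known.

**Assumption M.** (1) The functions $k(\cdot,y)$ are bounded in $C^2(X)$ uniformly in $y$, and $\inf_x\int k(x,y)\mu(dy)>0$. Either $\inf b>0$, or $b=0$ and $\inf k>0$.

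(2) For some $s>0$, $\|Kw\|_{L^2(\mu)}\asymp\|w\|_{H^{-s}(\mathbb R^2)}$ for all $w\in L^2(X)$, extended by zero.

Part (2) says that the problem is mildly ill-posed. We verify the assumption for model (1) in Section 6.

### 3.2. Bayesian formulation

Partition $X$ into pixels $Q_1,\dots,Q_p$ of area $1/p$ and diameter $O(p^{-1/2})$, and choose points $x_j\in Q_j$. Neighbouring pixels lie within distance $O(p^{-1/2})$ of each other. We identify vectors in $\mathbb R^p$ with step functions. The prior is

$$\Pi(d\theta)=e^{-U(\theta)}\prod_{j=1}^p\theta_j^{\alpha-1}d\theta_j,\qquad U(\theta)=\sum_{j\sim l}\rho(\theta_j-\theta_l),\qquad\theta\in[0,\infty)^p. \tag{2}$$

**Assumption P.** The exponent $\alpha\ge1$ and the function $\rho\ge0$ are fixed. The function $\rho$ is smooth, even and convex, and $\rho'(t)$ and $(1+t^2)\rho''(t)$ are bounded.

This includes the flat prior and the log cosh prior. The posterior is proper and log-concave. We write $E$ and $\operatorname{Var}$ for posterior expectation and variance, and $\bar\theta=E\theta$.

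## 4. The Bernstein–von Mises theorem under refinement

### 4.1. Notation and assumptions

Open sets and supports are understood relative to $X$.

**Assumption B (On the zero set).** The image $\theta^\star$ is bounded and nonnegative. The region $X$ is the disjoint union of an open set $C$, a nonempty open set $W$, and their common boundary $\Gamma$. We have $\theta^\star=0$ on $C$ and $\theta^\star>0$ almost everywhere on $W$. The set $\Gamma$ is a finite, possibly empty, union of disjoint closed Lipschitz curves in the interior of $X$.

Let $\theta^\circ$ be the step function of pixel averages of $\theta^\star$.

**Assumption R (On the resolution).** As $T\to\infty$, we have $p\to\infty$, $p/T\to0$ and $\|\theta^\circ-\theta^\star\|_1=O(p/\sqrt T)$.

The last condition holds for every bounded image if $p\gtrsim T^{1/2}$. It holds for $\beta$-Hölder images, $\beta\le1$, if $p\gtrsim T^{1/(2+\beta)}$, and for images of bounded variation if $p\gtrsim T^{1/3}$. It is no restriction when $\theta^\star$ is itself a pixel image.

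Write $\langle\varphi,w\rangle=\int_X\varphi w$. Put $dP=\lambda_{\theta^\star}d\mu$ and $\kappa_x(y)=k(x,y)/\lambda_{\theta^\star}(y)$, and let $\|\cdot\|$ be the norm of $L^2(P)$. The score operator, its adjoint and the information operator are

$$Aw=\int_X\kappa_x\,w(x)\,dx,\qquad A^*g(x)=\int\kappa_x\,g\,dP,\qquad\mathcal I=A^*A .$$

Let $\mathcal H$ be the range of $A^*$, with the Hilbert norm

$$\|\varphi\|_{\mathcal H}=\min\{\|g\|:A^*g=\varphi\}=\sup\{\langle\varphi,w\rangle:\|Aw\|\le1\}.$$

Then $(\mathcal Iw,\varphi)_{\mathcal H}=\langle\varphi,w\rangle$. The quantity $\|\varphi\|_{\mathcal H}^2$ is the efficient variance for $\langle\varphi,\theta\rangle$ when the sign constraint is ignored. By Assumption M(2), $\mathcal H=H^s(X)$ with an equivalent norm. By Assumption M(1), $\mathcal H$ embeds continuously in $C^2(X)$.

### 4.2. The main result

The limit is described by a single function. Let $\mathcal H_+=\{f\in\mathcal H:f\ge0,\ f=0\text{ on }W\}$, and define

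$$J(f)=\tfrac12\|f\|_{\mathcal H}^2-\alpha\int_C\log f .$$

**Lemma 1.** *Under Assumptions M, P, B and R, $J$ has a unique minimiser $v$ on $\mathcal H_+$. It is positive on $C\setminus\partial X$, and $\|v\|_{\mathcal H}^2=\alpha|C|$.*

For $\varphi\in\mathcal H$, define

$$u(\varphi)=(v,\varphi)_{\mathcal H},\qquad \Sigma(\varphi)=\sup_{w\in L^2(X)}\Big\{2\langle\varphi,w\rangle-\|Aw\|^2-\frac1\alpha\int_Cv^2w^2\Big\}. \tag{3}$$

Thus $u=\mathcal I^{-1}v$, and $\Sigma$ is the quadratic form of $(\mathcal I+v^2/\alpha)^{-1}$. We use the same letter for the associated covariance matrices. Throughout, $\varepsilon=\sqrt{p/T}$.

**Theorem 1.** *Let Assumptions M, P, B and R hold.*

(i) *For every $\varphi\in\mathcal H$,*

$$\varepsilon^{-1}\langle\varphi,\bar\theta-\theta^\star\rangle\to u(\varphi)\ \text{ in probability},\qquad \operatorname{Var}\langle\varphi,\theta\rangle=O_P(1/T).$$

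*Moreover, $\bar\theta_j/\varepsilon=\alpha/v(x_j)+o_P(1)$, uniformly for $x_j$ in any compact subset of $\{v>0\}$.*

(ii) *Suppose that $v>0$ on $C\cap\partial X$, which is no restriction if $C$ does not meet $\partial X$. Let $\varphi_1,\dots,\varphi_l\in\mathcal H$ be linearly independent. Let $j_1,\dots,j_m$ be distinct pixels with $x_{j_i}\to x^{(i)}\in C$. Then the total variation distance between the posterior distribution of*

$$\Big(\big(\sqrt T\langle\varphi_a,\theta-\bar\theta\rangle\big)_{a\le l},\ \big(\theta_{j_i}/\varepsilon\big)_{i\le m}\Big)$$

*and the distribution*

$$\mathcal N_l(0,\Sigma)\times\bigotimes_{i=1}^m\operatorname{Gamma}\big(\alpha,v(x^{(i)})\big)$$

*tends to zero in probability. Here the second Gamma parameter is the rate. If $l=0$, positivity of $v$ is needed only at the points $x^{(i)}$.*

The displacement $u$ solves the nonlinear equations $\mathcal Iu=0$ on $W$ and $u\cdot\mathcal Iu=\alpha$ on $C\setminus\partial X$. The Gamma components have a different origin from those of Bochkina and Green. Here the expected score at $\theta^\star$ is zero in every coordinate. The boundary coordinates collectively move the posterior to $\theta^\star+\varepsilon u$, where the log-likelihood has slope about $-v(x_j)/\varepsilon$ in coordinate $j$.

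**Remark 1.** The condition $p=o(T)$ cannot be weakened. If $b=0$ and $\rho=0$, identity (6) below gives $T\int\lambda_{\bar\theta}\,d\mu=N(\mathcal Y)+\alpha p$. The posterior mean of the total intensity is then consistent only if $p=o(T)$.

### 4.3. Efficiency and coverage

The boundary adds $v^2/\alpha$ to the information. By the Cauchy–Schwarz inequality,

$$\Sigma(\varphi)\le\|\varphi-\psi\|_{\mathcal H}^2+\alpha\int_C\psi^2/v^2$$

for every $\psi\in\mathcal H$ vanishing on $W$. If $\varphi\ne0$ has compact support in $C\setminus\partial X$, we may take $\psi$ to be a small multiple of $\varphi$. This gives $\Sigma(\varphi)<\|\varphi\|_{\mathcal H}^2$. The posterior is therefore narrower than in the unconstrained problem, as well as wrongly centred.

**Corollary 1.** *Under the assumptions of Theorem 1(i), if $u(\varphi)\neq0$, then the equal-tailed credible interval for $\langle\varphi,\theta\rangle$ of any fixed level has coverage tending to zero.*

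This follows from Chebyshev's inequality, since $\varepsilon\sqrt T\to\infty$. When $C$ is nonempty, the exceptional functionals form a closed hyperplane of $\mathcal H$. For example, if $\varphi=\mathcal Iw$ with $w\ge0$ and $\int_Cw>0$, then $u(\varphi)=\int_Cwv>0$.

## 5. Choice of the prior distribution

The limit in Theorem 1 does not depend on $\rho$. One might hope to avoid it by using a continuum smoothing prior, or a small exponent $\alpha$. The next result shows that neither suffices.

Fix a smooth $\varphi_0\ge0$, not identically zero, with compact support in $C$. Put

$$B_M=\{\theta\ge0:\ \langle\varphi_0,\theta\rangle+\|\mathcal I(\theta-\theta^\star)\|_\infty\le M/\sqrt T\}.$$

Both $\langle\varphi_0,\theta\rangle$ and $\mathcal I\theta$ have unbiased estimators, affine in $N$, whose errors are $O_P(T^{-1/2})$ in these norms.

**Theorem 2.** *Let Assumptions M and B hold, with $C$ nonempty. Let $\Pi_T$ be priors on the nonnegative functions in $L^1(X)$, with proper posteriors. Assume one of the following conditions.*

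(a) *For every smooth probability density $w$ with compact support in $C$, there are nonnegative $w_T\to w$ in $L^1$, and functions $R_T\ge0$ tending to zero in posterior probability, such that*

$$\Pi_T(B+w_T/\sqrt T)\ge\int_Be^{-R_T}\,d\Pi_T\quad\text{for all Borel sets }B.$$

(b) *The prior is (2), with $\rho$ as in Assumption P and any exponent $\alpha_T>0$ such that $\alpha_T\min(p,\sqrt T)\to\infty$ and $p\to\infty$. If $\rho=0$, the first requirement can be weakened to $\alpha_Tp\to\infty$.*

*Then $\Pi_T(B_M\mid N)\to0$ in probability for every $M$.*

Condition (a) is a one-sided version of the shift conditions used to prove semiparametric BvM theorems [compare Castillo and Rousseau (2015)]. At a zero region, that property rules out root-$T$ concentration. It holds for every fixed centred Gaussian measure on the continuous functions whose reproducing kernel Hilbert space contains the smooth functions, conditioned on $\theta\ge0$; see Appendix A.3. Part (b) shows that product priors of the form (2) require $\alpha=O(1/p)$, the gamma process scaling advocated by Sibisi and Skilling (1997).

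Without a zero region the centre is correct, at least for $p=o(\sqrt T)$.

**Proposition 1.** *Let Assumptions M, P and R hold, with $\theta^\star$ bounded, $\inf\theta^\star>0$ and $p=o(\sqrt T)$. Let $\varphi=\mathcal Iw\ne0$ with $w$ bounded. Then $\Sigma(\varphi)=\|Aw\|^2$ and*

$$\sqrt T\langle\varphi,\bar\theta-\theta^\star\rangle=T^{-1/2}\int Aw\;d(N-TP)+o_P(1).$$

*Hence equal-tailed credible intervals for $\langle\varphi,\theta\rangle$ have asymptotically nominal coverage and efficient length.*

These functionals are dense in $\mathcal H$. If $\inf b>0$, the proposition also gives a remedy for images with zeros. Choose $\delta>0$ with $\delta K1\le b/2$, and put the prior (2) on $\theta+\delta$. The shifted image is bounded away from zero, and its background is $b-\delta K1$, so Proposition 1 applies. Relaxing positivity in order to reduce bias is familiar in tomography [Lim, Dewaraja and Fessler (2018)].

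## 6. Asymptotic behaviour of the posterior distribution in tomography

### 6.1. Verification of the assumptions

For model (1), take $\mu(d\omega,dt)=q(t)\,d\omega\,dt$, $k=q(t-x\cdot\omega)/q(t)$ and $b=0$. We have $q\in C^2$ and $|q'|+|q''|\lesssim q$. This gives Assumption M(1).

Let $Rw$ be the Radon transform of $w$. Then $\|Kw\|^2_{L^2(\mu)}=\iint(q*Rw)^2/q$. Since $\hat q(\xi)\asymp(1+\xi^2)^{-2}$, the Fourier slice theorem gives

$$\iint(q*Rw)^2\asymp\int_{\mathbb R^2}|\hat w(\xi)|^2(1+|\xi|^2)^{-4}|\xi|^{-1}d\xi\asymp\|w\|^2_{H^{-9/2}} .$$

For the low frequencies we used $\sup_{|\xi|\le1}|\hat w(\xi)|\lesssim\|w\|_{H^{-9/2}}$, which holds because $w$ is supported in $X$.

The weight $1/q$ is at least one, and is bounded for bounded $t$. For large $|t|$, the kernel has uniformly bounded $x$-derivatives of each order near $X$, so there $|Kw|\lesssim\|w\|_{H^{-9/2}}$. Thus Assumption M(2) holds with $s=9/2$.

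### 6.2. Consequences

Consider the log cosh prior and an image of bounded variation with a cold spot $C$ in the interior of $X$, as in Assumption B. Theorem 1 applies whenever $T^{1/3}\lesssim p=o(T)$. Each cold pixel is approximately exponential with mean $\sqrt{p/T}/v(x_j)$. To first order, halving the pixel width doubles the activity attributed to the cold spot, while the posterior variance of a smooth regional average does not change.

A Gaussian point spread function makes matters worse. With a bounded detector and positive background, it satisfies Assumption M(1) but not M(2). Remark 2 in the Appendix shows that then $\min_j\bar\theta_j/\varepsilon\to\infty$ in probability.

## 7. Discussion

Theorem 1 answers the question of Bochkina and Green on the behaviour of the posterior, for their prior and for mildly ill-posed models with a smooth kernel and positive mean counts. The function $v$ determines the bias, the Gamma rates and the additional information. Theorem 2 shows that the loss of the parametric rate extends well beyond that prior.

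Several cases remain open. For $\alpha<1$ we prove the loss of the rate, but do not identify the limit. Our assumptions exclude the unblurred Radon transform and detectors with mean count zero. We do not prove the Gaussian limit when $v$ vanishes somewhere on $C\cap\partial X$. Finally, Section 5 gives necessary conditions on the prior and a remedy, but does not find an optimal prior supported on nonnegative images.

## Appendix: Proofs

Write $\mathbb E$ for expectation over the data. For a function $Z$ of $\theta$ and the data, $Z=O_\pi(a_T)$ means that $E|Z/a_T|^n=O_P(1)$ for every $n$. The notation $o_\pi$ is defined in the same way. We use three standard results.

* *Borell's lemma.* For a log-concave vector $Z$ and a seminorm $h$, $(Eh(Z)^n)^{1/n}\le cn\,Eh(Z)$, with $c$ universal [Brazitikos et al. (2014), Theorem 2.4.6].
* *Mecke's formula.* For $f\ge0$, $\mathbb E\int f(N,y)N(dy)=T\,\mathbb E\int f(N+\delta_y,y)P(dy)$ [Last and Penrose (2018), Theorem 4.1].
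* Log-concave distributions converging weakly to a distribution with a density converge in total variation [Cule and Samworth (2010), Proposition 2].

Put $r=\lambda_\theta/\lambda_{\theta^\star}=1+A(\theta-\theta^\star)$, and write $\bar r$ and $r^\circ$ for its values at $\bar\theta$ and $\theta^\circ$. The posterior density is proportional to $e^{-\Phi}\prod_j\theta_j^{\alpha-1}$, where

$$\Phi=T\int r\,dP-\int\log r\,dN+U .$$

We have $|\partial_jU|\lesssim1$ and

$$\partial_j\Phi=T\int_{Q_j}D_\theta+\partial_jU,\qquad D_\theta(x)=\int\kappa_x\Big(dP-\frac{dN}{Tr}\Big), \tag{4}$$

$$Y^{\mathsf T}\nabla^2\Phi\,Y=\int (AY)^2r^{-2}dN+Y^{\mathsf T}\nabla^2U\,Y. \tag{5}$$

Integration by parts gives

$$E[(\theta_j\partial_j\Phi-\alpha)f]=E[\theta_j\partial_jf],\qquad E\,\partial_j\Phi\ge0. \tag{6}$$

Indeed, $E\partial_j\Phi$ equals $(\alpha-1)E\theta_j^{-1}$ if $\alpha>1$, and equals the marginal density of $\theta_j$ at zero if $\alpha=1$.

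Let $\|\cdot\|_*$ be the norm dual to $H^2(X)$, so that $\|Aw\|_\infty\lesssim\|w\|_*\lesssim\|w\|_1$. Put $\nu=(N-TP)/\sqrt T$ and $G_g(x)=\int g\kappa_x\,d\nu$. For fixed $g\in L^2(P)$, the variance formula for Poisson integrals gives $\|G_g\|_{H^2}=O_P(1)$. It also shows that $\int\kappa_x\kappa_{x'}d\nu$ is $O_P(1)$ in $H^2\otimes H^2$. Hence, uniformly in $w$, $w'$ and $x$,

$$\Big|\int g\,Aw\,d\nu\Big|+\Big|\int\kappa_xAw\,d\nu\Big|\le O_P(1)\|w\|_*,\qquad\Big|\int Aw\,Aw'\,d\nu\Big|\le O_P(1)\|w\|_*\|w'\|_* . \tag{7}$$

### A.1. Preliminary lemmas

The first lemma adds a boundary term to the inequality of Brascamp and Lieb (1976). Related inequalities on the orthant are due to Klartag (2013) and Kolesnikov and Milman (2016). Our proof uses an infinitesimal form of the triangular transport argument of Cordero-Erausquin and Gozlan (2017).

**Lemma 2.** *Let $\Psi$ be smooth and convex on $[0,\infty)^p$, let $\alpha\ge1$, and consider a probability density proportional to $e^{-\Psi}\prod_j\theta_j^{\alpha-1}$. Let $m_j(\theta)$ be the positive part of $\partial_j\Psi$, evaluated with $\theta_j$ replaced by zero. Then, for affine $f$,*

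$$\operatorname{Var}f\le E\sup_{Y\in\mathbb R^p}\Big\{2Y\cdot\nabla f-Y^{\mathsf T}\nabla^2\Psi\,Y-\sum_jm_jY_j^2/\theta_j\Big\}.$$

*Proof.* It suffices to condition on $[0,L]^p$ and then let $L\to\infty$. Call a smooth vector field $Y$ *tangent* if $Y_j=0$ whenever $\theta_j\in\{0,L\}$. For such a field, put

$$\delta Y=\sum_j\big\{Y_j\partial_j\Psi-(\alpha-1)Y_j/\theta_j-\partial_jY_j\big\}.$$

Then $E[h\,\delta Y]=E[Y\cdot\nabla h]$ for smooth $h$.

We first construct a tangent field with $\delta Y=f-Ef$ and with $Y_j$ depending only on $\theta_1,\dots,\theta_j$. Let $\delta_j$ be the corresponding operator for the marginal distribution of these coordinates, and let $f_j=E(f\mid\theta_1,\dots,\theta_j)-Ef$. Suppose that $\delta_{j-1}(Y_1,\dots,Y_{j-1})=f_{j-1}$. By duality, the smooth function $e=f_j-\delta_j(Y_1,\dots,Y_{j-1},0)$ has mean zero given $\theta_1,\dots,\theta_{j-1}$. Let $\varrho$ be the conditional density of $\theta_j$ given those coordinates, and set

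$$Y_j=-\varrho(\theta_j)^{-1}\int_0^{\theta_j}e\varrho .$$

This function is smooth and vanishes at $0$ and $L$. It gives $\delta_j(Y_1,\dots,Y_j)=f_j$, completing the induction.

Direct differentiation gives

$$Y\cdot\nabla(\delta Y)=Y^{\mathsf T}\nabla^2\Psi\,Y+(\alpha-1)\sum_jY_j^2/\theta_j^2+\operatorname{tr}\big((\nabla Y)^2\big)+\delta\big((Y\cdot\nabla)Y\big).$$

The field $(Y\cdot\nabla)Y$ is tangent, so the last term has mean zero. Since $\nabla Y$ is triangular, the trace is $\sum_j(\partial_jY_j)^2$.

Now condition on all coordinates except $t=\theta_j$, and write $Y_j=ty(t)$. Integrating the term $t(y^2)'$ by parts, we obtain

$$E[(\partial_jY_j)^2+(\alpha-1)y^2]=E[\alpha y^2+t(y^2)'+t^2y'^2]=E[t\,\partial_j\Psi\,y^2+t^2y'^2].$$

The left side is nonnegative, and $\partial_j\Psi$ is nondecreasing in $t$. So this quantity is at least $E[m_jY_j^2/\theta_j]$. Therefore

$$E(\delta Y)^2\ge E\Big[Y^{\mathsf T}\nabla^2\Psi\,Y+\sum_jm_jY_j^2/\theta_j\Big].$$

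The lemma follows from $\operatorname{Var}f=2E[Y\cdot\nabla f]-E(\delta Y)^2$. ∎

When $b=0$, the function $\Phi$ is infinite at the origin. We then apply the lemma with $\log(r+\eta)$ in place of $\log r$, which only increases $m_j$, and let $\eta\downarrow0$ in the resulting bounds. In particular, by (5), for any $g$ not depending on $\theta$,

$$\operatorname{Var}\int g\,r\,dN\le E\int g^2r^2\,dN. \tag{8}$$

The next bound is nonasymptotic. It extends the familiar leave-one-out calculation for Laplace's add-one estimator.

**Lemma 3.** *We have*

$$\mathbb E\sum_j\theta_j^\circ\,E\partial_j\Phi+T\,\mathbb E\int\frac{(\bar r-\sqrt{r^\circ})^2}{\bar r}\,dP\le\alpha p+U(\theta^\circ)+T\int(\sqrt{r^\circ}-1)^2dP .$$

*Both terms on the left are nonnegative, and under Assumption R the right side is $O(p)$.*

*Proof.* By (6), $E[\theta\cdot\nabla\Phi]=\alpha p$. By convexity, $(\theta-\theta^\circ)\cdot\nabla U\ge-U(\theta^\circ)$. Hence

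$$\sum_j\theta_j^\circ E\partial_j\Phi+T\int\bar r\,dP+\int r^\circ E(1/r)\,dN\le\alpha p+U(\theta^\circ)+T\int r^\circ dP+N(\mathcal Y).$$

Adding an observation at $y$ multiplies the posterior density by $r(y)/\bar r(y)$. Mecke's formula therefore gives

$$\mathbb E\int r^\circ E(1/r)\,dN=T\,\mathbb E\int r^\circ/\bar r\,dP .$$

Take expectations in the preceding inequality and subtract $2T\int\sqrt{r^\circ}\,dP$ from both sides.

For the last claim, $U(\theta^\circ)=O(p)$ because $\theta^\star$ is bounded. Also, $\theta^\circ-\theta^\star$ has mean zero on each pixel and $\kappa_x$ is Lipschitz in $x$. Thus $\|r^\circ-1\|_\infty\lesssim p^{-1/2}\|\theta^\circ-\theta^\star\|_1\lesssim\varepsilon$. ∎

**Lemma 4.** *Under Assumptions M, P, B and R:*

(a) *$\|\bar r-1\|=O_P(\varepsilon)$, and $\|\theta\|_1$, $\sup r$ and $\sup(1/r)$ are $O_\pi(1)$;*

(b) *$\|\mathcal I(\theta-\bar\theta)\|_\infty=O_\pi(T^{-1/2})$, and $\langle\varphi,\theta-\bar\theta\rangle=O_\pi(T^{-1/2})$ for each $\varphi\in\mathcal H$;*

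(c) *$\|\theta-\theta^\star\|_*=o_\pi(1)$, and hence $\|r-1\|_\infty=o_\pi(1)$;*

(d) *$\|D_\theta-\mathcal I(\theta-\theta^\star)+T^{-1/2}G_1\|_\infty=O_\pi(\varepsilon^2)+o_\pi(T^{-1/2})$.*

*Proof.* (a) Lemma 3 gives $\int\bar r\,dP=O_P(1)$. Hence $\|\bar\theta\|_1$ and $\sup\bar r$ are $O_P(1)$. A second use of Lemma 3 gives $\|\bar r-1\|=O_P(\varepsilon)$. Borell's lemma gives the bounds on $\|\theta\|_1$ and $\sup r$.

If $\inf b>0$, then $1/r$ is bounded. Otherwise $r\gtrsim\|\theta\|_1$. Given $\theta/\|\theta\|_1$, the mass $m=\|\theta\|_1$ then has density proportional to $m^{N(\mathcal Y)+\alpha p-1}e^{-\Lambda(m)}$, with $\Lambda'\le cT$. It is thus stochastically larger than a $\operatorname{Gamma}(N(\mathcal Y)+\alpha p,cT)$ variable, whose negative moments are $O_P(1)$.

(b) We have

$$\langle A^*g,\theta-\bar\theta\rangle=T^{-1}\int g\,(r-\bar r)\,dN-T^{-1/2}\int g\,A(\theta-\bar\theta)\,d\nu .$$

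For fixed $g$, apply (8), (7) and Borell's lemma. For the uniform bound, take $g=\kappa_x$. The second term is controlled uniformly by (7). Applying (8) to the $x$-derivatives of $\kappa_x$ shows that the first term has $H^2$ norm $O_\pi(T^{-1/2})$.

(c) By (a) and (b),

$$\|A(\theta-\theta^\star)\|^2\le2\|\bar r-1\|^2+2\|\theta-\bar\theta\|_1\|\mathcal I(\theta-\bar\theta)\|_\infty=o_\pi(1).$$

In the uniform norm, the unit ball of $H^2(X)$ is relatively compact and $\mathcal H$ is dense among continuous functions. So for each $\eta>0$ there is $c_\eta$ with $\|w\|_*\le\eta\|w\|_1+c_\eta\|Aw\|$. This proves (c).

(d) Insert $1/r=1-(r-1)+(r-1)^2/r$ in (4). The expression to be bounded becomes

$$T^{-1/2}\int\kappa_xA(\theta-\theta^\star)\,d\nu-T^{-1}\int\kappa_x\frac{(r-1)^2}{r}\,dN .$$

The first term is $o_\pi(T^{-1/2})$ by (7) and (c). For the second, note that $r-\bar r$ lies in a subspace of $L^2(N)$ of dimension at most $p$. Applying (8) to an orthonormal basis, and then Borell's lemma, gives $\int(r-\bar r)^2dN=O_\pi(p)$. By (7), (a) and (c), $\int(\bar r-1)^2dN=O_P(p)+o_P(\sqrt T)$. The bound on $\sup(1/r)$ completes the proof. ∎

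**Lemma 5.** *There are smooth $\eta_n:X\to[0,1]$ with compact support in $C$ such that $\eta_n\to1$ on $C$, and $\eta_n\psi\to\psi$ in $\mathcal H$ for every $\psi\in\mathcal H$ vanishing on $W$.*

*Proof.* On $C$, take $\eta_n=0$ within distance $1/n$ of $\Gamma$ and $\eta_n=1$ beyond distance $2/n$, with derivatives of order $i$ of size $O(n^i)$. By a partition of unity, we may assume that $\psi$ vanishes near $\partial X$.

Let $\Omega=C\setminus\partial X$, which is a Lipschitz open set. The spaces $\widetilde H^s(\Omega)$ of $H^s(\mathbb R^2)$ functions supported in $\overline\Omega$ form an interpolation scale, and $C_c^\infty(\Omega)$ is dense in each [Chandler-Wilde, Hewett and Moiola (2015), Corollary 4.10; McLean (2000), Theorem 3.29].

For integer $s$, Poincaré's inequality across the strip of width $2/n$ bounds the $L^2$ norm of $\partial^i\psi$ there by $cn^{i-s}\|\psi\|_{H^s}$. By Leibniz's rule, multiplication by $\eta_n$ is bounded on $\widetilde H^s(\Omega)$ uniformly in $n$. Interpolation extends this to all $s\ge0$. Finally, $\eta_n\psi=\psi$ for large $n$ when $\psi\in C_c^\infty(\Omega)$, and the claim follows by density. ∎

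### A.2. Proof of the main result

*Proof of Lemma 1 and Theorem 1(i).* The variance bound is Lemma 4(b). Put

$$v_T=\mathcal I(\bar\theta-\theta^\star)/\varepsilon,\qquad t_j=\theta_j/\varepsilon,\qquad\xi_j=\varepsilon\,\partial_j\Phi .$$

By Lemma 4(a), $v_T$ is $O_P(1)$ in $\mathcal H$, and hence in $C^2$. Since $T^{-1/2}/\varepsilon=p^{-1/2}$, equation (4) and Lemma 4(b), (d) give

$$\max_j|\xi_j-v_T(x_j)|=o_\pi(1). \tag{9}$$

By (6), $E(t_j\xi_j)=\alpha$. By Borell's lemma, $(Et_j^2)^{1/2}\lesssim Et_j$. The Cauchy–Schwarz inequality and (9) therefore show that the positive step function $\tilde v_T=\alpha\varepsilon/\bar\theta$ satisfies

$$\|\tilde v_T-v_T\|_\infty=o_P(1). \tag{10}$$

Lemma 3 gives $p^{-1}\sum_j\theta_j^\circ E\xi_j=O_P(\varepsilon)$. With (9), this yields

$$\langle\theta^\star,v_T\rangle=o_P(1). \tag{11}$$

To identify the limit in probability, it suffices to consider deterministic sequences of data along which $\|v_T\|_{\mathcal H}$ is bounded and the quantities in (10) and (11) tend to zero. Pass to a subsequence on which $v_T$ converges to some $v$, weakly in $\mathcal H$ and uniformly. By (10), $v\ge0$. By (11), $v=0$ on $W$.

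For $f\in\mathcal H_+$ we have $\langle f,\theta^\star\rangle=0$, and so

$$(v_T,f)_{\mathcal H}=\alpha\int f/\tilde v_T. \tag{12}$$

Fatou's lemma gives

$$(v,f)_{\mathcal H}\ge\alpha\int_{\{f>0\}}f/v . \tag{13}$$

In particular, $1/v$ is locally integrable on $C\setminus\partial X$. At an interior zero $x_0$, the nonnegative $C^2$ function $v$ would be $O(|x-x_0|^2)$. This contradicts integrability in two dimensions, so $v>0$ on $C\setminus\partial X$.

Take $\eta_n$ from Lemma 5. By (12), $\int\eta_n/\tilde v_T$ is bounded in $T$. Since $\tilde v_T\to v$ uniformly,

$$(v,\eta_nv)_{\mathcal H}=\lim_{T}\alpha\int\eta_nv/\tilde v_T=\alpha\int\eta_n .$$

Letting $n\to\infty$ gives $\|v\|_{\mathcal H}^2=\alpha|C|$.

There is an $f\in\mathcal H_+$ with $J(f)<\infty$: take a high power of a regularised distance to $\Gamma$, restricted to $C$. For any such $f$, the inequality $\log v\ge\log f-f/v$ and (13) show that $J(v)<\infty$. Moreover,

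$$J(f)-J(v)\ge\tfrac12\|f-v\|_{\mathcal H}^2+\alpha\int_C\Big(\frac fv-1-\log\frac fv\Big)\ge\tfrac12\|f-v\|_{\mathcal H}^2 .$$

So every subsequential limit is the unique minimiser of $J$, which proves Lemma 1.

It follows that $(v_T,\varphi)_{\mathcal H}\to u(\varphi)$ and $\|v_T-v\|_\infty\to0$ in probability. Together with (10), this proves part (i). ∎

*Proof of Theorem 1(ii).* Fix $\varphi\in\mathcal H$ and put $F=\sqrt T\langle\varphi,\theta-\bar\theta\rangle$. We bound its variance from above, and then show that it nearly attains a Cramér–Rao lower bound. Near equality forces normality, in the spirit of Borovkov and Utev (1984). For the use of Stein identities in BvM theorems, see also Rosa (2026).

*Step 1: the upper bound.* Let $\psi\in\mathcal H$ have compact support in $C$, and let $\psi_j$ be its pixel averages. Write $\varphi-\psi=A^*g$ with $\|g\|=\|\varphi-\psi\|_{\mathcal H}$.

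Fix $M$, and put $\Psi=\Phi+M\|\theta-\theta^\star\|_*^2$. By Lemma 4(c), the corresponding distribution has density $1+o_\pi(1)$ with respect to the posterior. Since $F=O_\pi(1)$, its variance changes by $o_P(1)$ under this replacement.

Apply Lemma 2 to $\Psi$. With $w=\sqrt TY$,

$$Y\cdot\nabla F=T^{-1}\int g\,Aw\,dN-T^{-1/2}\langle G_g,w\rangle+p^{-1}\sum_j\psi_jw_j .$$

Pair these three terms with the likelihood term in (5), the added penalty and the boundary term, respectively. The supremum in Lemma 2 is then at most

$$T^{-1}\int g^2r^2dN+\frac{\|G_g\|_{H^2}^2}{M}+\frac1p\sum_{j:\psi_j\ne0}\frac{\psi_j^2\,t_j}{\varepsilon m_j}. \tag{14}$$

For the pixels in the last sum, $v(x_j)$ is bounded below. By part (i) and Borell's lemma, $Et_j^2=O_P(1)$ uniformly over them. So with posterior probability tending to one, all these $t_j$ are at most $p^{3/4}$, and $r\ge1/2$. On this event, replacing $\theta_j$ by zero changes $\xi_j$ by at most

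$$c\,\varepsilon N(\mathcal Y)\theta_j/p^2+c\,\varepsilon=o_P(1).$$

The contribution of the penalty to $\varepsilon\partial_j\Psi$ is also negligible. By (9), $\varepsilon m_j-v(x_j)\to0$ in posterior probability, uniformly over these pixels.

Use (14) on the event where this difference is small. On the complement, use the version of (14) with $\psi=0$, which is $O_\pi(1)$. Recall that $Et_j=\alpha/v(x_j)+o_P(1)$. Letting $T\to\infty$ and then $M\to\infty$, we obtain

$$\operatorname{Var}F\le\|\varphi-\psi\|_{\mathcal H}^2+\alpha\int_C\psi^2/v^2+o_P(1). \tag{15}$$

Let $\mathcal Q(w)=\|Aw\|^2+\alpha^{-1}\int v^2w^2$. By (3), the functional $w\mapsto\langle\varphi,w\rangle$ has squared norm $\Sigma(\varphi)$ relative to $\mathcal Q$. The Hahn–Banach and Riesz theorems give

$$\varphi=A^*g_0+vf_0/\sqrt\alpha,\qquad\|g_0\|^2+\|f_0\|_2^2=\Sigma(\varphi).$$

The function $\psi_0=\varphi-A^*g_0$ belongs to $\mathcal H$ and vanishes on $W$. Taking $\psi=\eta_n\psi_0$ in (15) and using Lemma 5 gives

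$$\operatorname{Var}F\le\Sigma(\varphi)+o_P(1). \tag{16}$$

*Step 2: a score for comparison.* Let $a$ and $a'$ be smooth functions with compact supports in $W$ and $C$, respectively. Put

$$c_j=\frac{a(x_j)}{\sqrt T}+\frac{a'(x_j)}{\sqrt p},\qquad Y_j=c_j\theta_j,\qquad Z=\sum_jc_j(\theta_j\partial_j\Phi-\alpha),$$

and let $w=a\theta^\star+\alpha a'/v$. By (6),

$$E[Zf]=E[Y\cdot\nabla f],\qquad EZ^2=\alpha\sum_jc_j^2+E[Y^{\mathsf T}\nabla^2\Phi\,Y]. \tag{17}$$

We have $\sqrt TY_j=a(x_j)\theta_j+a'(x_j)t_j$. By part (i), $\|\sqrt TY\|_1=O_\pi(1)$, and $\langle f,\sqrt TY-w\rangle=o_\pi(1)$ for each smooth $f$. The compactness argument of Lemma 4(c) gives $\|\sqrt TY-w\|_*=o_\pi(1)$. Consequently,

$$Y\cdot\nabla F=\langle\varphi,w\rangle+o_\pi(1),\qquad\int(AY)^2r^{-2}dN=\|Aw\|^2+o_\pi(1).$$

Since $p/T\to0$, we also have $\alpha\sum_jc_j^2\to\alpha\int a'^2=\alpha^{-1}\int v^2w^2$.

It remains to bound $Y^{\mathsf T}\nabla^2U\,Y=\sum_{j\sim l}\rho''(\theta_j-\theta_l)(Y_j-Y_l)^2$. For the part involving $a$, write

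$$a(x_j)\theta_j-a(x_l)\theta_l=a(x_j)(\theta_j-\theta_l)+O(p^{-1/2})\theta_l .$$

By Assumption P, its contribution is at most

$$\frac cT\Big(p+\frac1p\sum_j\theta_j^2\Big)\le c\,\varepsilon^2(1+\|\theta\|_1^2).$$

The part involving $a'$ contributes at most $c\,\varepsilon^2p^{-1}\sum_ja'(x_j)^2t_j^2$. Both have posterior mean $o_P(1)$. Thus $EZ^2=\mathcal Q(w)+o_P(1)$.

*Step 3: normality.* The functions $w$ of Step 2 form a dense subspace of $L^2(X)$. Given $\eta>0$, we can therefore choose one, and rescale it optimally in (3), so that

$$\Sigma(\varphi)-\eta\le\langle\varphi,w\rangle=\mathcal Q(w)\le\Sigma(\varphi).$$

By (16) and (17), $E(F-Z)^2\le\eta+o_P(1)$. Apply (17) with $f=e^{iyF}$. Since $\eta$ is arbitrary,

$$E[Fe^{iyF}]=iy\,\Sigma(\varphi)\,Ee^{iyF}+o_P(1),$$

locally uniformly in $y$. Integrating this differential equation gives $Ee^{iyF}\to e^{-y^2\Sigma(\varphi)/2}$ in probability.

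*Step 4: the Gamma components.* For $z\in[0,\infty)^m$, let $f=\exp(iyF-\sum_nz_nt_{j_n})$ and $L(y,z)=Ef$. Apply (6) at pixel $j_n$. Using (9) and $|\theta_j\partial_jF|\lesssim t_j/\sqrt p$, we obtain

$$\big(v(x^{(n)})+z_n\big)\,\partial L/\partial z_n+\alpha L=o_P(1),$$

locally uniformly. Hence

$$L(y,z)=L(y,0)\prod_{n=1}^m\big(1+z_n/v(x^{(n)})\big)^{-\alpha}+o_P(1).$$

For $y=0$, this step does not use Steps 1–3.

Apply the result to linear combinations of the $\varphi_a$. The Cramér–Wold device gives weak convergence in probability to the stated product. The joint distribution is log-concave, being an affine image of the posterior. The limit has a density, since $\Sigma(\varphi)>0$ for $\varphi\ne0$. So the convergence holds in total variation. ∎

**Remark 2.** Without Assumption M(2), Lemma 4(a) and (b) remain valid, and (d) holds with $O_\pi(T^{-1/2})$ in place of $o_\pi(T^{-1/2})$. This suffices for (9)–(11). For a Gaussian point spread function, every subsequential limit $v=A^*g$ is real analytic and vanishes on $W$, so it is zero. Then (10) gives $\min_j\bar\theta_j/\varepsilon\to\infty$.

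### A.3. Proofs for Section 5

*Proof of Theorem 2.* After rescaling, assume that $\varphi_0\ge1$ on a disc $O\subset C$. On $B_M$ we have $\|A(\theta-\theta^\star)\|^2\le M\|\theta-\theta^\star\|_1/\sqrt T$. Since $\|A\theta\|\gtrsim\|\theta\|_1$, the mass $\|\theta\|_1$ is bounded on $B_M$.

Let $w\ge0$ with $\|w\|_1\le M+2$. We use $1/r\ge(2-r)_+$ and $\log(1+x)\ge x-x^2/2$ for $x\ge0$. Replacing $\theta$ by $\theta+w/\sqrt T$ then changes the log-likelihood by at least

$$\int Aw\,(2-r)\,d\nu-\sqrt T\langle w,\mathcal I(\theta-\theta^\star)\rangle-cN(\mathcal Y)/T\ge-L_T .$$

By (7), we can take $L_T=O_P(1)$, not depending on $w$ or on $\theta\in B_M$.

(a) Take $n$ disjoint discs in $O$, each carrying a smooth probability density $w^{(i)}$. Each of the sets $B_M+w_T^{(i)}/\sqrt T$ has posterior probability at least $e^{-L_T}\{\Pi_T(B_M\mid N)-o_P(1)\}$.

For large $T$, an image in the $i$th set has mass at least $1/(2\sqrt T)$ in the $i$th disc. Its total mass in $O$ is at most $(M+2\|\varphi_0\|_\infty)/\sqrt T$. So no image belongs to more than $n_0=2(M+2\|\varphi_0\|_\infty)$ of the sets. Summing over $i$ gives

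$$\Pi_T(B_M\mid N)\le n_0e^{L_T}/n+o_P(1),$$

and $n$ is arbitrary.

(b) Double the value of every pixel contained in $O$. There are at least $cp$ such pixels. On $B_M$, this adds an image $w/\sqrt T$ with $\|w\|_1\le M$, and changes $U$ by at most $c'Mp/\sqrt T$. A change of variables gives

$$1\ge\Pi_T(B_M\mid N)\;2^{c\alpha_Tp}\exp\{-c'Mp/\sqrt T-L_T\}.$$

Here $c'=0$ if $\rho=0$. The result follows. ∎

For the conditioned Gaussian priors of Section 5, let $\mathbb H$ be the reproducing kernel Hilbert space. The Cameron–Martin formula gives the inequality in (a) with $w_T=w$ and

$$R_T=|Z_w(\theta)|/\sqrt T+\|w\|_{\mathbb H}^2/(2T),$$

where $Z_w$ is centred Gaussian under the unconditioned measure. For each $\eta>0$, the event $\{R_T>\eta\}$ has exponentially small prior probability. The prior charges every $L^1$ ball around $\theta^\star$. On a ball of small radius $\delta$, the log-likelihood ratio is at least $-c\delta(T+N(\mathcal Y))$. Choosing $\delta$ small and applying Markov's inequality to the numerator of the posterior shows that $\Pi_T(R_T>\eta\mid N)\to0$.

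*Proof of Proposition 1.* Here $C$ is empty, so $v=0$ and $\Sigma(\varphi)=\|Aw\|^2$. Let $w^\circ$ be the step function of pixel averages of $w$. Since $|w_j^\circ|\lesssim\theta_j^\circ$ and $E\partial_j\Phi\ge0$, Lemma 3 gives $\sum_jw_j^\circ E\partial_j\Phi=O_P(p)$. By (4), $\langle w^\circ,ED_\theta\rangle=O_P(\varepsilon^2)$. As $\varepsilon^2=o(T^{-1/2})$, Lemma 4(d) yields

$$\sqrt T\langle w^\circ,\mathcal I(\bar\theta-\theta^\star)\rangle=\langle w^\circ,G_1\rangle+o_P(1).$$

Replacing $w^\circ$ by $w$ changes the left side by $\sqrt p\,\langle w-w^\circ,v_T\rangle=O_P(\|w-w^\circ\|_1)=o_P(1)$. It changes the right side by $o_P(1)$ as well. Finally, $\langle w,G_1\rangle=\int Aw\,d\nu$ converges in distribution to $\mathcal N(0,\|Aw\|^2)$. The statement on coverage follows from Theorem 1(ii). ∎
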